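\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}

\title{The Identity Is the Average of Two Acyclic Monotone Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Shugart [arXiv:2604.22570] used Asplund's decomposition theorem to show that a sum of
acyclic monotone operators need not be acyclic. We give an elementary proof: the maps
$(x,y)\mapsto(x,\,y\pm2|x|)$ are acyclic, and their average is the identity.
\end{abstract}

\section{Introduction}\label{sec:intro}

An operator $F:\R^d\to\R^d$ is called \emph{monotone} when
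$\langle F(z)-F(w),z-w\rangle\ge0$ for all $z,w$. It is called \emph{acyclic} when, in
addition, $F=\partial g+S$ with $g$ convex and $S$ monotone is possible only for affine
$g$. Such operators are the remainders in a theorem of Asplund~\cite{asplund}: any
maximally monotone $F:\R^d\to\R^d$ can be written as
\[
F=\nabla g+S
\]
with $g$ convex and differentiable and $S$ acyclic. The proof of that theorem goes
through Zorn's lemma and gives no formula for $S$.

Borwein and Wiersma~\cite[p.\,960]{bw} asked whether a sum of two acyclic operators must
be acyclic, and Shugart~\cite[Theorem~3.1]{shugart} showed that it need not be. The two
summands there are the remainders that Asplund's theorem produces from a pair of
trigonometric saddle operators. The argument also invokes Rockafellar's theorem on saddle
operators and the classification of maps $F$ for which $F$ and $-F$ are both monotone.
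This note gives a counterexample that needs none of these results. The summands are
explicit and piecewise linear, and checking them takes only the triangle inequality and
the definitions of convexity and subgradient (Theorem~\ref{thm:main}). Shugart's statement
also names its particular pair of operators, so we treat that pair afterwards
(Proposition~\ref{prop:trig}).

\section{Preliminaries}\label{sec:prelim}

We need one observation. It is the standard computation behind the paramonotonicity of
subdifferentials; see, e.g., \cite[Chapter~22]{bc}.

\begin{lemma}[Equality in monotonicity forces tangency]\label{lem:tangent}
Let $F:\R^d\to\R^d$ satisfy $F=\partial g+S$ with $g$ convex and $S$ monotone, and fix
$w\in\R^d$. Then there is an affine function $\ell\le g$ that agrees with $g$ at every $z$
for which $\langle F(z)-F(w),z-w\rangle=0$.
\end{lemma}

\begin{proof}
For each $z$, take $p(z)\in\partial g(z)$ with $F(z)-p(z)\in S(z)$, and set
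$\ell(z)=g(w)+\langle p(w),z-w\rangle$. The subgradient inequality at $w$, the subgradient
inequality at $z$, and the monotonicity of $S$ give, in this order,
\[
0\;\le\;g(z)-\ell(z)\;\le\;\langle p(z)-p(w),z-w\rangle
\;\le\;\langle F(z)-F(w),z-w\rangle.\qedhere
\]
\end{proof}

\section{Main Result}\label{sec:main}

Define two operators on $\R^2$ by
\begin{equation}\label{eq:pair}
A_+(x,y)=(x,\;y+2|x|),\qquad A_-(x,y)=(x,\;y-2|x|).
\end{equation}

\begin{theorem}[Main result]\label{thm:main}
The operators $A_+$ and $A_-$ are monotone\footnote{They are then maximally monotone, as
is every continuous monotone map $\R^d\to\R^d$~\cite[Corollary~20.28]{bc}. The proof does
not use this.} and acyclic, while $A_++A_-$ is the gradient of the nonaffine convex
function $x^2+y^2$. Hence addition does not preserve acyclicity.
\end{theorem}

\begin{proof}
The sum is $(2x,2y)=\nabla(x^2+y^2)+0$, so it is not acyclic.

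We next check monotonicity. Let $z=(x,y)$ and $w=(x',y')$. Since
$(x-x')^2\ge(|x|-|x'|)^2$,
\begin{equation}\label{eq:square}
\begin{aligned}
\langle A_\pm(z)-A_\pm(w),z-w\rangle
&=(x-x')^2\pm2(|x|-|x'|)(y-y')+(y-y')^2\\
&\ge\bigl(|x|-|x'|\pm(y-y')\bigr)^2,
\end{aligned}
\end{equation}
with equality when $x'=0$. Thus both operators are monotone.

Finally, suppose that $A_\pm=\partial g+S$ with $g$ convex and $S$ monotone. Fix $c\in\R$
and apply Lemma~\ref{lem:tangent} with $w=(0,c)$. By the equality case
of~\eqref{eq:square}, the function $g-\ell$ vanishes on the V-shaped curve
$|x|=\pm(c-y)$. Being convex and nonnegative, it vanishes on the convex hull of that
curve, which is the wedge $|x|\le\pm(c-y)$. Every line segment lies in this wedge once
$\pm c$ is large enough. So $g$ is affine on every segment, and therefore affine.
\end{proof}

This settles the question of Borwein and Wiersma. We turn to the pair named
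in~\cite{shugart}, which is defined from
\[
F_\pm(x,y)=(x\pm\cos x\sin y,\;y\mp\sin x\cos y).
\]
The Jacobians of these maps have symmetric parts
$\operatorname{diag}(1\mp\sin x\sin y,\,1\pm\sin x\sin y)\succeq0$. So the maps are
monotone, and maximal by continuity. Shugart's operators $S_\pm$ are by definition the
acyclic remainders in Asplund decompositions of $F_\pm$. Asplund's theorem serves only to
make this definition; what has to be proved is that $S_++S_-$ is not acyclic. For this we
keep the outline of~\cite{shugart}, with one subtraction in place of the classification
result cited there.

\begin{proposition}[Shugart's pair]\label{prop:trig}
Let $F_\pm=\nabla g_\pm+S_\pm$ be any decompositions with $g_\pm$ differentiable and
$S_\pm$ monotone. Then $S_++S_-$ is the gradient of a nonaffine convex function, and so is
not acyclic.
\end{proposition}

\begin{proof}
We have $S_++S_-=\nabla\Phi$ for $\Phi=x^2+y^2-g_+-g_-$. By monotonicity, $\Phi$ has a
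nondecreasing derivative along every line, so it is convex. If $\Phi$ were affine, the two
nonnegative numbers $\langle S_\pm(z)-S_\pm(w),z-w\rangle$ would sum to zero, giving
$\langle S_+(z),z-w\rangle=\langle S_+(w),z-w\rangle$ for all $z,w$. Subtracting this
identity from its case $w=0$ leaves
\[
\langle S_+(z),w\rangle=\langle S_+(0),z\rangle-\langle S_+(w),z-w\rangle .
\]
The right side is affine in $z$ for each $w$, so $S_+$ would be affine. The smooth gradient
field $F_+-S_+$ would then have curl equal to $-2\cos x\cos y$ plus a constant, whereas its
curl must vanish identically.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} holds in every dimension $d\ge2$ with the same proof: take
$x\in\R^{d-1}$ in~\eqref{eq:pair}, read $|x|$ as the Euclidean norm, and read squares of
vectors as squared norms. The wedges become circular cones.
\end{remark}

\begin{remark}
The idea of perturbing the identity by two opposite nonlinear terms is Shugart's. Indeed,
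an orthogonal change of coordinates turns $A_\pm$ into the saddle operators of
$\frac12x^2\pm u-\frac12y^2$ with $u=\frac12(x+y)|x+y|$. This is the form considered
in~\cite[Remark~3.2]{shugart}, except that $u$ is not $C^2$. What we add is a perturbation
for which the two operators are already acyclic, so that nothing has to be decomposed.
\end{remark}

\begin{remark}
Explicit nonlinear acyclic operators were known before. Borwein and Wiersma~\cite{bw}
obtain one by extending a rotation from the unit disc. Lee, Ryu, and
Yun~\cite[Theorem~2.4]{lry} give a closed-form Asplund decomposition of
$F_++\mathrm{Id}$, from which one for $F_+$ follows. Their result offers another way to
avoid Zorn's lemma, through a proof that they describe as technically involved.
\end{remark}

\end{document}
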